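# The Price of Informative Voting in Participatory Budgeting

Claude

*Autonomous unpublished manuscript*

## Abstract

In the epistemic model of participatory budgeting (PB) of Han, Ivaniuk, Elkind and Xia, agents observe noisy signals of project quality. With unit costs and quality-dominant signals, Approval Voting (AV) finds the best projects with exponentially small error, provided that agents report their signals. We determine what it costs, under unit costs, to make such informative voting an equilibrium.

First, for any number of projects, informative voting is an equilibrium of AV in large elections only on a null set of information structures. Second, this failure can be avoided. We construct a rule that agrees with AV with probability tending to 1 and needs to know only the prior mean qualities. For every quality-dominant structure, it makes informative voting an equilibrium in all sufficiently large elections. Its error can decay at any subexponential rate. Third, no rule that is independent of the information structure can combine this guarantee with exponential decay, even at a single quality-dominant structure. More precisely, if the guarantee is required for all structures whose signal gap exceeds $\gamma$ on the arcsine scale, the best possible error with $n$ agents is $(\cos\gamma)^{2n}e^{o(n)}$ at every one of them.

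## 1 Introduction

In participatory budgeting (PB), residents vote on which public projects to fund. They usually vote before anyone knows how well the projects will work. Han et al. [2026] model this by giving each project a hidden quality and each agent a noisy signal about it. They prove a jury theorem: if costs are equal, better projects send better signals, and agents vote *informatively* by reporting their signals, then several standard rules select an optimal set with probability tending to 1.

They also show that informative voting is fragile. For Approval Voting (AV) with two projects and two quality levels, it is an equilibrium in large elections only on a null set of signal distributions. For more projects they derive a necessary condition and give numerical evidence that it is seldom met.

**Example 1.** A town can fund one of two projects. Each is independently good or bad with equal probability. An agent forms a positive impression of project 1 with probability 0.9 if it is good and 0.2 if it is bad. For project 2 these probabilities are 0.6 and 0.4.

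Under AV, a ballot matters only when the counts are nearly tied and exactly one project is good. If the others vote informatively, such a tie is exponentially more likely when project 2 is the good one. In a large election, an agent should therefore approve project 2 alone, whatever she has seen.

The town could occasionally pick one ballot and fund a random project approved on it. This creates a different distortion. An agent with two positive signals believes that the projects are good with probabilities $9/11$ and $3/5$, so in this lottery she wants to withhold her approval of project 2.

A designer who knew the signal distributions could tailor the rule to them. A city is unlikely to know them, and the jury theorem of Han et al. does not require it to. This leads to our question.

**Can one PB rule make informative voting an equilibrium without knowing the signal distributions, and how accurate can such a rule be?**

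### 1.1 Our Contribution

Unless stated otherwise, our results concern unit costs and independent priors with full support.

**Approval Voting (Section 3).** We prove the null-set statement for any number of alternatives, winners and quality levels (Theorem 1). It does not follow from the condition of Han et al. for one fixed alternative, because that condition can hold on an open set.

**A rule with the right incentives (Section 4).** The negative result does not extend to all rules. *Harmonic AV* runs AV except with a vanishing probability, in which case it runs a lottery that weights each distinct ballot by the harmonic number of its multiplicity. For every quality-dominant information structure, informative voting is an equilibrium in all sufficiently large elections (Theorem 2). The rule uses only the ratios of the prior mean qualities. For arbitrary costs, the equilibrium guarantee holds for almost every quality-dominant structure.

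**A matching lower bound (Section 5).** Suppose a rule makes informative voting an equilibrium in large elections throughout a connected open set of information structures. We show that its error then decays at the same exponential rate everywhere in that set. The hardest structure therefore sets the rate for all the others. This gives the exact optimal rate for every lower bound on the signal gap (Theorem 3), and Harmonic AV attains it. For the class of all quality-dominant structures, every subexponential rate is achievable and no exponential rate is. We also show that some knowledge of the priors is necessary (Proposition 1).

### 1.2 Related Work and Discussion

**Epistemic voting with several winners.** Caragiannis et al. [2016] ask when noisy votes reveal a ground truth, and Caragiannis et al. [2020] study this question for approval-based committees. Both take the distribution of ballots as given. Our model and our starting question come from Han et al. [2026]. The proof of Theorem 1 follows their method of comparing the exponential rates of pivotal events. What we add is a way to choose the alternative on which an agent deviates. Their incentive analysis concerns AV, whereas our lower bound covers all rules.

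**Strategic juries.** Austen-Smith and Banks [1996] showed that informative voting often fails to be an equilibrium. Other equilibria may still aggregate information [Feddersen and Pesendorfer, 1997; McLennan, 1998].

The closest precedent for our construction is due to Laslier and Weibull [2013]. For a binary decision, they restore informative voting by slightly randomizing majority rule, so that the incentives from the random branch outweigh the exponentially small pivotal probabilities. We take this idea from them; Gerardi et al. [2009] also use small distortions to elicit information. The approach of Laslier and Weibull relies on an agent wanting to follow her signal when she decides alone. Example 1 shows that this can fail with approval ballots, and our harmonic lottery is designed to avoid it. Chwe [2010] studies binary procedures that remain incentive compatible across priors and biases, and Proposition 1 is in a similar spirit.

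**Peer prediction.** Rewards based on logarithms or reciprocals of answer frequencies appear in the work of Prelec [2004] and Radanovic et al. [2016], and our harmonic weights resemble them. Those mechanisms use payments. Schoenebeck and Tao [2021] avoid payments but ask voters to predict the reports of others. Our rule uses only approval ballots and the choice of projects.

## 2 Preliminaries

We use the model of Han et al. [2026]. There are $n$ agents and a set $\mathcal A$ of $m\ge2$ alternatives. Alternative $j$ has cost $0<c_j\le B$, and a set is *feasible* if its total cost is at most $B$. In the *unit-cost setting*, all costs are 1 and $B$ is an integer with $1\le B<m$.

**Qualities and signals.** Each alternative has a quality $L_j\in\{0,\dots,\bar\ell\}$, where $\bar\ell\ge1$. Qualities are drawn independently from commonly known priors with full support. All agents have the utility
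$$v(W)=\sum_{j\in W}w_jL_j,$$
where $w_j=1$ (normal utility) or $w_j=c_j$ (cost-proportional utility).

An *information structure* is a point $\mathbf Q=(Q_j^\ell)\in(0,1)^d$, where $d=m(\bar\ell+1)$. Given the quality vector $\mathbf L$, each agent gets a positive signal about $j$ with probability $Q_j^{L_j}$, independently across agents and alternatives. We identify her signal with the set $S$ of alternatives on which it is positive. It has probability
$$p_S(\mathbf L)=\prod_{j\in S}Q_j^{L_j}\prod_{j\notin S}\bigl(1-Q_j^{L_j}\bigr).$$

**Rules and equilibrium.** For each $n$, a *rule* maps profiles of approval ballots to distributions over feasible sets. It may depend on the costs, the utility function and the priors, but not on $\mathbf Q$. AV ranks the alternatives by approval count, breaks ties by a fixed order, and goes down the ranking funding whatever still fits.

Agents know $\mathbf Q$. *Informative voting* means that every agent submits her signal as her ballot. It is a *Bayes–Nash equilibrium* (BNE) if no agent, after any signal, can raise her expected utility by submitting another ballot.

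**Error.** Let $\mathrm{OPT}(\mathbf L)$ be the largest utility of a feasible set, and let $W$ be the outcome under informative voting. The *error* of a rule is one minus the performance defined by Han et al.:
$$\mathrm{err}_n(\mathbf Q)=1-\min_{\mathbf L\ne\mathbf 0}\frac{\mathbb E[v(W)\mid \mathbf L]}{\mathrm{OPT}(\mathbf L)}.$$
We also use the *expected loss* $\Lambda_n(\mathbf Q)=\mathbb E[\mathrm{OPT}(\mathbf L)-v(W)]$. With unit costs, if $P_{\min}$ is the least prior probability of a quality vector, then
$$P_{\min}\cdot\mathrm{err}_n\le\Lambda_n\le B\bar\ell\cdot\mathrm{err}_n. \tag{1}$$
All limits are taken as $n\to\infty$ with the other parameters fixed.

**Definition 1.** Let $\theta(p)=\arcsin\sqrt p$. The *gap* of $\mathbf Q$ is
$$\mathrm{gap}(\mathbf Q)=\min_{j,k\in\mathcal A,\ \ell>\ell'}\bigl(\theta(Q_j^\ell)-\theta(Q_k^{\ell'})\bigr).$$
For $0\le\gamma<\pi/(2\bar\ell)$, let $\Omega_\gamma=\{\mathbf Q:\mathrm{gap}(\mathbf Q)>\gamma\}$.

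Thus $\Omega_0$ is the set of *quality-dominant* structures of Han et al. Each $\Omega_\gamma$ is nonempty, open and connected, since it is a nonempty open convex set in the coordinates $\theta$. The arcsine scale is convenient because
$$\sqrt{pp'}+\sqrt{(1-p)(1-p')}=\cos\bigl(\theta(p)-\theta(p')\bigr). \tag{2}$$

## 3 Approval Voting: Almost Never a BNE

We first extend the null-set result of Han et al. [2026, Theorem 4] beyond two alternatives and two qualities. Quality dominance is not needed here.

**Theorem 1.** *In the unit-cost setting, there is a Lebesgue null set $Z\subset(0,1)^d$ with the following property. For every $\mathbf Q\notin Z$ and all priors, informative voting fails to be a BNE under AV for all sufficiently large $n$.*

*Proof sketch.* Consider all events in which one more approval swaps two alternatives of different quality. The smallest exponential rate among these events is a locally Lipschitz function of $\mathbf Q$, so it is differentiable almost everywhere. Generically, its gradient reveals which alternatives are tied in a most likely event, and what their qualities are. All most likely events therefore share the same tied alternatives with the same qualities. An agent with no positive signal gains by approving the best of these alternatives. The full proof is in Appendix A. $\square$

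**Remark 1.** The condition of Han et al. [2026, Theorem 5] says that the most likely gain and the most likely loss from approving alternative 1 have equal rates. This can hold on an open set.

Take $m=3$, $B=1$ and $\bar\ell=2$. Let $Q_1^1\approx0.4$ be the largest entry of alternative 1, and let $Q_2^0\approx0.6$ and $Q_3^2\approx0.6$ be the smallest entries of alternatives 2 and 3. Alternative 1 is most likely to reach the top when $\mathbf L=(1,0,2)$, and the rate of this event is attained when all three vote shares are equal. Near that tie, it can displace either the worse alternative 2 or the better alternative 3. The two rates are then equal.

## 4 Harmonic AV: Restoring Informative Voting

We now show that a vanishing change to AV reverses Theorem 1.

Let $\mu_j=w_j\,\mathbb E[L_j]$ and $\mu=\min_j\mu_j>0$. Call a ballot $R$ *proper* if $\emptyset\ne R\ne\mathcal A$, and let $n_R$ be the number of agents who submit exactly $R$. Write $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$.

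**Definition 2 (Harmonic AV).** Fix a sequence $\varepsilon_n\in(0,1]$ that tends to 0. With probability $1-\varepsilon_n$, run AV. Otherwise, run the following lottery.

1. Draw $R$ uniformly from all $2^m-2$ proper ballots.
2. With probability $H_{n_R}/H_n$, draw $j$ uniformly from $R$. With probability $(1-H_{n_R}/H_n)(1-1/n)$, draw $j$ uniformly from $\mathcal A\setminus R$. With the remaining probability, stop and fund nothing.
3. Fund $\{j\}$ with probability $\mu/\mu_j$, and fund nothing otherwise.

The rule is anonymous. If the $\mu_j$ are equal, it needs no further information about the priors.

**Theorem 2.** *Harmonic AV has the following properties.*

*(a) Suppose that costs are unit and $\liminf\varepsilon_n^{1/n}\ge\cos^2\gamma$. For every $\mathbf Q\in\Omega_\gamma$, informative voting is a BNE for all sufficiently large $n$, and $\mathrm{err}_n(\mathbf Q)\le(1+o(1))\,\varepsilon_n$.*

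*(b) Suppose that costs are arbitrary and $\varepsilon_n^{1/n}\to1$. Let $\mathbf Q$ have pairwise distinct entries, with $Q_j^0<\dots<Q_j^{\bar\ell}$ for every $j$. Under either utility function, informative voting is a BNE for all sufficiently large $n$, and the error exceeds that of AV by at most $\varepsilon_n$.*

The threshold on $n$ may depend on $\mathbf Q$ and on the priors.

*Proof sketch.* An agent's influence through AV is negligible compared with her influence through the lottery. By submitting $R$, she moves probability from alternatives outside $R$ to alternatives inside $R$. Because of the harmonic weights, the amount she moves in state $\mathbf L$ is asymptotically proportional to $1/p_R(\mathbf L)$. An agent with signal $S$ therefore evaluates this move under the prior reweighted by $p_S/p_R$.

If $R=S$, the weights cancel and she evaluates the move under the prior itself, whatever $\mathbf Q$ is. Step 3 makes all alternatives equally attractive under the prior, and the factor $1-1/n$ leaves her a small gain.

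If $R\ne S$, the reweighting lowers the expected quality of every alternative she has falsely approved. It also raises the expected quality of every alternative she has falsely omitted. The move is then harmful. The full proof is in Appendix B. $\square$

The rules considered by Han et al. are deterministic. At subexponential rates, we can remove the randomization by giving up anonymity.

**Corollary 1.** *If $\varepsilon_n^{1/n}\to1$, there is a deterministic rule that satisfies the conclusions of Theorem 2(a) for every quality-dominant $\mathbf Q$ in the unit-cost setting.*

The proof is in Appendix C.

## 5 Lower Bounds for All Rules

### 5.1 Accuracy: The Hardest Structure Sets the Rate

AV converges faster when signals are clearer. Harmonic AV does not, because it runs its lottery with the same probability for every $\mathbf Q$. Our main lower bound shows that every rule with the same incentive guarantee has this drawback. The rule may be randomized and non-anonymous, and it may know the priors and $\gamma$.

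**Theorem 3.** *Consider any rule in the unit-cost setting. Let $\nu_n$ be the Lebesgue measure of the set of $\mathbf Q\in\Omega_\gamma$ for which informative voting is not a BNE with $n$ agents. If $\nu_n\to0$, then*
$$\liminf_{n\to\infty}\ \mathrm{err}_n(\mathbf Q)^{1/n}\ \ge\ \cos^2\gamma\qquad\text{for every }\mathbf Q\in\Omega_\gamma.$$
*The same implication holds along any subsequence of values of $n$.*

By dominated convergence, the hypothesis holds whenever informative voting is eventually a BNE for almost every $\mathbf Q\in\Omega_\gamma$.

Theorem 2(a) shows that the bound is tight. For $\gamma>0$, take $\varepsilon_n=(\cos\gamma)^{2n}$. For $\gamma=0$, take any vanishing sequence $\varepsilon_n=e^{-o(n)}$.

**Example 2.** Let qualities be binary. Suppose the rule must sustain informative voting for all structures whose gap exceeds the gap between 0.49 and 0.51. Its error is then at least $0.9996^{\,n+o(n)}$, even if the true signal probabilities are 0.1 and 0.9. For those probabilities, AV with informative voters has error $O(0.36^n)$.

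The proof rests on two lemmas. Write $\partial_{j\ell}$ for the derivative with respect to $Q_j^\ell$.

**Lemma 1.** *If informative voting is a BNE at $\mathbf Q$ with $n$ agents, then for all $j$ and $\ell$,*
$$\min\{Q_j^\ell,1-Q_j^\ell\}\cdot|\partial_{j\ell}\Lambda_n|\ \le\ \sum_{\ell'\ne\ell}|\partial_{j\ell'}\Lambda_n|.$$

*Proof.* Suppose each agent $i$ independently removes $j$ from her informative ballot with probability $u_i$. The expected loss is a polynomial in $(u_1,\dots,u_n)$. Its partial derivatives at $\mathbf 0$ are nonnegative, because no unilateral deviation is profitable.

Setting every $u_i$ equal to $u$ has the same effect as replacing each $Q_j^{\ell'}$ by $(1-u)Q_j^{\ell'}$. The chain rule gives
$$\sum_{\ell'}Q_j^{\ell'}\,\partial_{j\ell'}\Lambda_n\le0.$$
If agents add $j$ instead of removing it, then $Q_j^{\ell'}$ becomes $Q_j^{\ell'}+u(1-Q_j^{\ell'})$, and we get
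$$\sum_{\ell'}(1-Q_j^{\ell'})\,\partial_{j\ell'}\Lambda_n\ge0.$$
The first inequality gives the required upper bound on $\partial_{j\ell}\Lambda_n$, and the second gives the lower bound. $\square$

The right-hand side in Lemma 1 does not depend on $Q_j^\ell$. So the loss cannot change exponentially as this one coordinate varies through equilibrium points.

**Lemma 2.** *Consider any rule in the unit-cost setting, and let $\Omega\subseteq(0,1)^d$ be open and connected. Suppose that the set of points of $\Omega$ at which informative voting is not a BNE has measure tending to 0. Then, for all $\mathbf Q,\mathbf Q'\in\Omega$,*
$$\frac1n\ln\frac{\Lambda_n(\mathbf Q)}{\Lambda_n(\mathbf Q')}\to0.$$
*The same implication holds along any subsequence.*

The proof is in Appendix D. It remains to find one hard structure in $\Omega_\gamma$.

*Proof of Theorem 3.* Fix $\gamma'$ with $\gamma<\gamma'<\pi/(2\bar\ell)$. Define $\mathbf Q'\in\Omega_\gamma$ by $\theta(Q'^{\,\ell}_j)=\theta_0+\ell\gamma'$, for a small $\theta_0>0$.

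Let $\mathbf L$ give quality 1 to the alternatives in $\{1\}\cup\{3,\dots,B+1\}$ and quality 0 to the rest. Obtain $\mathbf L'$ by exchanging the qualities of alternatives 1 and 2. Every feasible set loses at least 1 relative to the optimum in one of these two states.

Under $\mathbf Q'$, a profile in which alternatives 1 and 2 have equal counts has the same probability in both states. Let $b_k$ and $b'_k$ be the probabilities that an alternative of quality 1 and of quality 0, respectively, gets $k$ approvals. Then
$$\Lambda_n(\mathbf Q')\ \ge\ P_{\min}\sum_{k=0}^n b_kb'_k\ \ge\ \frac{P_{\min}}{n+1}\Bigl(\sum_{k=0}^n\sqrt{b_kb'_k}\Bigr)^2=\frac{P_{\min}}{n+1}(\cos\gamma')^{2n}.$$
The second step is Cauchy–Schwarz, and the last uses the binomial theorem and (2).

By Lemma 2 and (1), $\liminf\mathrm{err}_n(\mathbf Q)^{1/n}\ge\cos^2\gamma'$ for every $\mathbf Q\in\Omega_\gamma$. Now let $\gamma'$ decrease to $\gamma$. The argument is unchanged along a subsequence. $\square$

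The subsequence version with $\gamma=0$ gives the following.

**Corollary 2.** *In the unit-cost setting, suppose a rule has exponentially decaying error at one quality-dominant structure. Then there is a constant $c>0$ such that, for all sufficiently large $n$, informative voting fails to be a BNE on a set of quality-dominant structures of measure at least $c$.*

The concentration bounds in the proof of Han et al. [2026, Theorem 1] are exponential. Corollary 2 therefore applies to all six rules in that theorem, including PAV, Phragmén and the two completions of Equal Shares.

### 5.2 Priors: Some Knowledge Is Necessary

Harmonic AV uses the prior means. Dependence on the priors cannot be removed entirely.

**Proposition 1.** *In the unit-cost setting, consider a rule that does not depend on the priors. Suppose that, for all priors and almost every $\mathbf Q\in\Omega_0$, informative voting is a BNE for all sufficiently large $n$. Then $\liminf\mathrm{err}_n(\mathbf Q)>0$ for every $\mathbf Q$.*

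*Proof.* For each pair $(j,\ell)$, fix priors in which $L_j=\ell$ has probability 0.9 and all other alternatives have uniform priors. This is a finite family. So, for all large $n$, informative voting is a BNE under every member of the family on a set $E_n\subseteq\Omega_0\cap(\frac14,\frac34)^d$ of positive measure.

Fix $\mathbf Q\in E_n$ and $j$. Let
$$g_\ell=\partial_{j\ell}\,\mathbb E[\mathrm{OPT}(\mathbf L)-v(W)\mid L_j=\ell],$$
where the other qualities are uniform. This number does not depend on the prior of $j$. Choose $\ell$ to maximize $|g_\ell|$, and apply Lemma 1 with the priors for $(j,\ell)$. We get $\frac14\cdot0.9\,|g_\ell|\le0.1\,|g_\ell|$, so every $g_{\ell'}$ is zero.

Under uniform priors, the polynomial $\Lambda_n$ thus has zero gradient on $E_n$. Since $E_n$ has positive measure, $\Lambda_n$ is constant. When all entries of $\mathbf Q$ equal $\frac12$, the outcome is independent of $\mathbf L$. Every feasible set loses at least 1 in some state, so the constant is at least $(\bar\ell+1)^{-m}$. The claim follows from (1). $\square$

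## 6 Future Work

Theorem 2 shows that informative voting is an equilibrium, but not that it is the only one. The incentives are also small, and our proof needs $n$ large enough that every ballot is likely to appear, which requires exponentially many agents in $m$. It would be useful to find a rule with the same guarantee for polynomially many agents.

Two questions about the negative results remain. We have not proved Theorem 1 for general costs. For PAV, Phragmén and Equal Shares, we show that informative voting fails on a set of positive measure, and we do not know whether it fails almost everywhere.

## A Proof of Theorem 1

**Pivotal rates.** We begin with a form of the estimate in Han et al. [2026, Appendices G and H]. Fix an agent, and let $x$ be the vector of approval counts of the other $N=n-1$ agents. For $j\ne k$, let $\mathrm{Piv}_{jk}$ be the event that adding one approval for $j$ to $x$ makes $j$ replace $k$ among the winners.

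Let $K_{jk}$ be the compact set of vectors $\tau\in[0,1]^m$ in which $\tau_j$, $\tau_k$, the $B$-th largest entry and the $(B+1)$-th largest entry are all equal. With $D$ denoting binary relative entropy, define
$$I(\mathbf L,\tau;\mathbf Q)=\sum_{h\in\mathcal A} D\bigl(\tau_h\,\|\,Q_h^{L_h}\bigr),\qquad G_{jk}(\mathbf L)=\min_{\tau\in K_{jk}}I(\mathbf L,\tau;\mathbf Q).$$
We claim that
$$\Pr[\mathrm{Piv}_{jk}\mid\mathbf L]=e^{-nG_{jk}(\mathbf L)+o(n)}. \tag{3}$$

By the method of types [Cover and Thomas, 2006, Chapter 11], each count vector $x$ has probability $e^{-NI(\mathbf L,x/N;\mathbf Q)+O(\ln N)}$, uniformly in $x$. There are polynomially many count vectors, and $I$ is uniformly continuous in $\tau$. It therefore suffices to show that every pivotal $x/N$ is within $O(1/N)$ of $K_{jk}$, and conversely.

If $x\in\mathrm{Piv}_{jk}$, then $k$ is the last winner, $j$ is a loser, and $x_j\in\{x_k-1,x_k\}$. Raising $x_j$ to $x_k$ and dividing by $N$ gives a point of $K_{jk}$.

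Conversely, let $\tau\in K_{jk}$. Split the other alternatives into $B-1$ with entries at least $\tau_k$ and $m-B-1$ with entries at most $\tau_k$. Choose an integer $y\in[2,N-2]$ within 2 of $N\tau_k$, and set $x_k=y$. Set $x_j=y$ if $k$ wins ties against $j$, and $x_j=y-1$ otherwise. Choose each remaining count $x_h$ within $O(1)$ of $N\tau_h$, so that it is at least $y+2$ in the first group and at most $y-2$ in the second. Then $x\in\mathrm{Piv}_{jk}$. This proves (3).

**The null set.** Let $G^*(\mathbf Q)$ be the minimum of $I(\mathbf L,\tau;\mathbf Q)$ over all tuples $(\mathbf L,j,k,\tau)$ with $L_j\ne L_k$ and $\tau\in K_{jk}$. Since
$$\frac{\partial}{\partial q}D(t\,\|\,q)=\frac{q-t}{q(1-q)}, \tag{4}$$
these functions of $\mathbf Q$ are locally Lipschitz with a common constant. Hence $G^*$ is locally Lipschitz, and it is differentiable almost everywhere by Rademacher's theorem.

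Let $Z$ consist of the points at which $G^*$ is not differentiable, together with those at which the log-odds of some entry equals the average log-odds of a nonempty set of other entries. The latter form finitely many hyperplanes in log-odds coordinates. So $Z$ is null. Fix $\mathbf Q\notin Z$.

**All minimizers have the same tie.** Let $(\mathbf L,j,k,\tau)$ attain $G^*(\mathbf Q)$. Put $t=\tau_j$ and $T=\{h:\tau_h=t\}$, so that $j,k\in T$.

For $h\notin T$, a small change in $\tau_h$ keeps $\tau$ in $K_{jk}$. Minimality forces $\tau_h=Q_h^{L_h}$.

A small common change in the coordinates in $T$ also keeps $\tau$ in $K_{jk}$. Minimality forces $0<t<1$, and the first-order condition says that the log-odds of $t$ is the average log-odds of $Q_h^{L_h}$ over $h\in T$. Since $|T|\ge2$ and $\mathbf Q\notin Z$, it follows that $t\ne Q_h^{L_h}$ for every $h\in T$.

By (4), the gradient of $I(\mathbf L,\tau;\cdot)$ at $\mathbf Q$ has support exactly $\{(h,L_h):h\in T\}$. This function is at least $G^*$ everywhere and equals it at $\mathbf Q$, so its gradient is $\nabla G^*(\mathbf Q)$. Therefore $T$ and $(L_h)_{h\in T}$ are the same for every minimizer.

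**The deviation.** Let $a$ have the highest quality in $T$. Since $L_j\ne L_k$, some $b\in T$ has lower quality. As $\tau\in K_{ab}$, we have $G_{ab}(\mathbf L)=G^*(\mathbf Q)$.

On the other hand, $G_{ah}(\mathbf L')>G^*(\mathbf Q)$ whenever $L'_h>L'_a$. Otherwise there would be a minimizer whose tied set contains an alternative better than $a$.

An agent with signal $\emptyset$ who submits $\{a\}$ changes her expected utility by
$$\sum_{\mathbf L'}\sum_{h\ne a}\Pr[\mathbf L'\mid S=\emptyset]\cdot\Pr[\mathrm{Piv}_{ah}\mid\mathbf L']\cdot(L'_a-L'_h).$$
The posterior probabilities are positive and do not depend on $n$. By (3), one positive term is exponentially larger than every negative term. So the sum is positive for all large $n$. $\square$

## B Proof of Theorem 2

Fix an agent and assume that the others vote informatively.

**Influence through AV.** Let $X$ and $X'$ be independent binomial variables with $n-1$ trials and success probabilities $p>p'$. Put $z=\sqrt{p(1-p')/(p'(1-p))}>1$. A direct computation gives
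$$\mathbb E\bigl[z^{X'-X}\bigr]=\Bigl(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\Bigr)^{2(n-1)}.$$
By Markov's inequality and (2),
$$\Pr[X\le X'+1]\le z\,\cos^{2(n-1)}\bigl(\theta(p)-\theta(p')\bigr). \tag{5}$$

In case (a), suppose the other agents give $j$ at least two more approvals than $k$ whenever $L_j>L_k$. Then AV selects an optimal set whatever our agent submits. By (5), this condition fails with probability $O(\cos^{2n}\mathrm{gap}(\mathbf Q))$ in every state, and $\mathrm{gap}(\mathbf Q)>\gamma$.

In case (b), suppose the other agents' counts differ pairwise by at least two. Then our agent cannot change AV's ranking. The entries of $\mathbf Q$ are distinct, so by (5) this condition fails with exponentially small probability.

Put
$$\kappa_n=\frac{\varepsilon_n}{(2^m-2)\,nH_n}.$$
By the assumptions on $\varepsilon_n$, the failure probability is $o(\kappa_n/n)$ in both cases. So is the effect of the agent's ballot on the expected utility of AV.

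**Influence through the lottery.** For a proper ballot $R$, write $\bar R=\mathcal A\setminus R$ and
$$V_R(\mathbf L)=\frac{\mu}{|R|}\sum_{j\in R}\frac{L_j}{\mathbb E[L_j]}.$$
This is the expected utility in state $\mathbf L$ of drawing $j$ from $R$ and applying step 3. Under the prior, $\mathbb E[V_R]=\mu$.

Given $\mathbf L$, the ballots and the draw of $R$ in step 1, the lottery has expected utility
$$\Bigl(1-\frac1n\Bigr)V_{\bar R}+\frac{H_{n_R}}{H_n}\Bigl(V_R-V_{\bar R}+\frac1nV_{\bar R}\Bigr).$$

Suppose the agent submits $R$ instead of $\emptyset$. This raises $H_{n_R}$ by $1/(Y+1)$, where $Y$ counts the other agents who submit $R$. The counts of all other proper ballots are unchanged. Given $\mathbf L$, the variable $Y$ is $\mathrm{Bin}(n-1,p_R)$ and is independent of her signal. Hence
$$\mathbb E\Bigl[\frac1{Y+1}\Bigm|\mathbf L\Bigr]=\frac{1-(1-p_R)^n}{np_R}.$$

Let $\Gamma(R\mid S)$ be her expected gain under Harmonic AV from submitting $R$ rather than $\emptyset$ after signal $S$, multiplied by the probability of that signal. The term $(1-p_R)^n$ is exponentially small. Combining the two branches of the rule, for every proper $R$ we get
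$$\frac{\Gamma(R\mid S)}{\kappa_n}=\mathbb E\Bigl[\frac{p_S}{p_R}(V_R-V_{\bar R})\Bigr]+\frac1n\,\mathbb E\Bigl[\frac{p_S}{p_R}V_{\bar R}\Bigr]+o\Bigl(\frac1n\Bigr), \tag{6}$$
where the expectations are over the prior. There are three cases.

**Case 1: $R\in\{\emptyset,\mathcal A\}$.** These two ballots lead to the same AV ranking and the same lottery. So $\Gamma(R\mid S)=0$ exactly.

**Case 2: $R=S$ is proper.** The right-hand side of (6) is $\mu/n+o(1/n)$. So $\Gamma(S\mid S)>0$ for large $n$.

**Case 3: $R\ne S$ and $R$ is proper.** We have
$$\frac{p_S}{p_R}=\prod_{j\in R\setminus S}\frac{1-Q_j^{L_j}}{Q_j^{L_j}}\ \prod_{j\in S\setminus R}\frac{Q_j^{L_j}}{1-Q_j^{L_j}}.$$
Let $\mathbb E'$ be the expectation under the prior reweighted by this product and normalized. The qualities remain independent, and each is reweighted by its own factor. In both parts of the theorem, $Q_j^\ell$ is strictly increasing in $\ell$. Since the priors have full support:

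- for $j\in R\setminus S$, the factor is strictly decreasing, so $\mathbb E'[L_j]<\mathbb E[L_j]$;
- for $j\in S\setminus R$, the factor is strictly increasing, so $\mathbb E'[L_j]>\mathbb E[L_j]$;
- all other means are unchanged.

Thus $\mathbb E'[V_R]\le\mu\le\mathbb E'[V_{\bar R}]$, and at least one inequality is strict. The first term in (6) is therefore a negative constant, and $\Gamma(R\mid S)<0$ for large $n$.

**Conclusion.** There are finitely many pairs $(R,S)$. So, for all large $n$, the ballot $S$ maximizes $\Gamma(\cdot\mid S)$ for every signal $S$, and informative voting is a BNE.

Utilities are nonnegative, so the error exceeds that of AV by at most $\varepsilon_n$. In case (a), the first step of the proof shows that the error of AV is $o(\varepsilon_n)$. $\square$

## C Proof of Corollary 1

Treat the ballots $\emptyset$ and $\mathcal A$ as one symbol. A profile becomes a word of length $n$ over $2^m-1$ symbols, and Harmonic AV depends only on this word. For each word, independently sample one outcome of Harmonic AV and fix it. This defines a deterministic rule that does not depend on $\mathbf Q$.

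A *class* is the set of words specified by an agent $i$, her symbol, and the histogram of the other $n-1$ symbols. There are polynomially many classes. Harmonic AV is anonymous, so it funds alternative $j$ with the same probability on all words of a class.

Consider a class with $M$ words. By Hoeffding's inequality, the fraction of its words on which the sampled rule funds $j$ is within $\sqrt{n/M}$ of that probability, except with probability at most $2e^{-2n}$. For large $n$, a union bound gives a sample for which this holds for every class and every $j$. Fix such a sample.

Now fix $\mathbf Q$, $\mathbf L$, an agent and her ballot. Let $\rho<1$ be the largest probability of a symbol. The words of a class all have the same probability $\pi\le\rho^{n-1}$, and $M\pi\le1$. The class therefore changes the probability of funding $j$ by at most
$$M\pi\sqrt{n/M}\le\sqrt{n\rho^{n-1}}.$$
The sum over all classes is exponentially small. It is $o(\kappa_n/n)$, because $\varepsilon_n^{1/n}\to1$.

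So (6) and the error bound remain valid. Case 1 of Appendix B still holds exactly, since $\emptyset$ and $\mathcal A$ are the same symbol. $\square$

## D Proof of Lemma 2

Every profile has positive probability in every state, and every feasible set is suboptimal in some state. Hence $\Lambda_n>0$. Call a point *bad* if informative voting is not a BNE there with $n$ agents. The bad set is open, as it is defined by the failure of one of finitely many weak polynomial inequalities. Let $\nu_n$ be its measure in $\Omega$.

**A bound at every point.** Work in $[\delta,1-\delta]^d$ for some $\delta>0$. Fix $j$ and write
$$\Lambda_n=\sum_\ell\Lambda_n^{j\ell},$$
where $\Lambda_n^{j\ell}$ collects the contributions of the states with $L_j=\ell$.

Among the entries of alternative $j$, the term $\Lambda_n^{j\ell}$ depends only on $q=Q_j^\ell$. As a function of $q$, it is a nonnegative combination of the polynomials $q^a(1-q)^{n-a}$. The logarithmic derivative of each of these has absolute value at most $n/\delta$. Therefore
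$$|\partial_{j\ell}\Lambda_n|\le\frac n\delta\,\Lambda_n^{j\ell}\le\frac n\delta\,\Lambda_n. \tag{7}$$

**A bound along a segment.** Take a closed segment in $[\delta,1-\delta]^d$ along which only $Q_j^\ell$ varies. Let $\Lambda_{\min}$ and $\Lambda_{\max}$ be the extreme values of $\Lambda_n$ on it, and let $\beta$ be the length of its bad subset.

The sum $\sum_{\ell'\ne\ell}\Lambda_n^{j\ell'}$ is constant along the segment, so it is at most $\Lambda_{\min}$. At every point of the segment that is not bad, Lemma 1 and (7) give
$$|\partial_{j\ell}\Lambda_n|\le\frac{n}{\delta^2}\,\Lambda_{\min}. \tag{8}$$

Consider the Lipschitz function
$$f=\max\Bigl\{0,\ \ln\frac{\Lambda_n}{n\Lambda_{\min}}\Bigr\}$$
on the segment. It vanishes where $\Lambda_n=\Lambda_{\min}$. Wherever $f>0$, we have $\Lambda_n>n\Lambda_{\min}$. At such a point, (8) gives $|f'|\le\delta^{-2}$ if the point is not bad, and (7) gives $|f'|\le n/\delta$ if it is bad. The segment has length at most 1, so integration yields
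$$\ln\frac{\Lambda_{\max}}{\Lambda_{\min}}\le\ln n+\frac1{\delta^2}+\frac{n\beta}{\delta}. \tag{9}$$

**Avoiding the bad set.** Suppose first that $\mathbf Q$ and $\mathbf Q'$ are joined by an axis-parallel segment in $\Omega$. Translate this segment by vectors in $[-\sigma,\sigma]^{d-1}$ in the other coordinates. There is a $\delta>0$ such that, for all small $\sigma>0$, all these translates lie in $\Omega\cap[\delta,1-\delta]^d$.

By Fubini's theorem, for each $n$ some translate has $\beta\le\nu_n/(2\sigma)^{d-1}$. By (7), translating an endpoint changes $\ln\Lambda_n$ by at most $nd\sigma/\delta$. Together with (9), this gives
$$\frac1n\Bigl|\ln\frac{\Lambda_n(\mathbf Q)}{\Lambda_n(\mathbf Q')}\Bigr|\le\frac{\ln n+\delta^{-2}}{n}+\frac{\nu_n}{\delta(2\sigma)^{d-1}}+\frac{2d\sigma}{\delta}.$$
Let $n\to\infty$ along any sequence on which $\nu_n\to0$, and then let $\sigma\to0$. This proves the claim for $\mathbf Q$ and $\mathbf Q'$.

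Finally, any two points of a connected open set are joined by finitely many axis-parallel segments inside it. Summing over these segments completes the proof. $\square$
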